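\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{maintheorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\BB}{\mathbf{B}}
\newcommand{\clBB}{\overline{\mathbf{B}}}
\newcommand{\CT}{\widehat{\mathbf{T}}}
\newcommand{\CN}{\widehat{\mathbf{N}}}
\newcommand{\KN}{\mathbf{N}}
\newcommand{\Sel}{\mathsf{Sel}}
\newcommand{\Gr}{\operatorname{Gr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\sur}{\operatorname{sur}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Mk}{\textup{(\textbf{M}$_k$)}}
\newcommand{\Ck}{\textup{(\textbf{C}$_k$)}}
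\newcommand{\eps}{\varepsilon}

\title[Clarke cones to sets of continuous selections]{The Clarke tangent and normal cones to sets of continuous selections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $T$ be a compact metric space of dimension $k<\infty$ in which every nonempty open set contains a $k$-cell, for example a compact $k$-manifold. Let $S:T\rightrightarrows\RR^n$ be lower semicontinuous, with closed graph and nonempty, equi-locally $(k-1)$-connected values. We compute the Clarke tangent cone in $C(T,\RR^n)$ to the set $\Sel(S)$ of continuous selections of $S$. The pointwise formula valid in Lebesgue spaces fails here, already for a union of two discs. We prove instead that
$$
\CT_{\Sel(S)}(x)=\{v\in C(T,\RR^n):\ip{\xi}{v(t)}\le0\ \text{ for all } t\in T,\ \xi\in\KN^k_S(t,x(t))\}.
$$
The cone $\KN^k_S$ consists of limits of \emph{$k$-normals}. These are the gradients $\nabla\varphi(w)$ of $C^1$ functions with $\varphi(w)=0$ for which $S(t)\cap\{\varphi>0\}$ is not locally $(k-1)$-connected at $w\in S(t)$. For $k=0$ they are the Fr\'echet normals, and each increase of $k$ can make the tangent cone strictly smaller.

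The proof rests on a multidirectional mean value theorem for continuous selections. Under the same assumptions we obtain the Clarke normal cone and a multiplier rule. For such $T$ we also compute the modulus of surjection, in the uniform norm, of the Nemytskii operator of any continuous map $T\times\RR^n\to\RR^l$.
\end{abstract}

\maketitle

\section{Formulation of the problem and earlier work}

Let $T$ be a compact metric space and let $S:T\rightrightarrows\RR^n$ have nonempty closed values. We are concerned with the set
$$
\Sel(S):=\{x\in C(T,\RR^n): x(t)\in S(t)\ \text{for all } t\in T\},
$$
equipped with the uniform norm. This is the usual form of a pure state constraint, whose multipliers are measures. Write $\CT$ for the Clarke tangent cone. Is it true that
\begin{equation}\label{eq:naive}
\CT_{\Sel(S)}(x)=\{v\in C(T,\RR^n): v(t)\in\CT_{S(t)}(x(t))\ \text{for all } t\in T\}\,?
\end{equation}
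If it is not, can the left-hand side still be computed pointwise?

For measurable selections the first question was recently settled.

\begin{theorem}[Evgeniev \cite{Ev1}]\label{th:Ev}
Let $(\Omega,\Sigma,\mu)$ be a complete $\sigma$-finite measure space, $Z$ a separable Banach space and $1\le p<\infty$. Let $S:\Omega\rightrightarrows Z$ be measurable with nonempty closed values. The Clarke tangent cone at $x$ to the set of $L^p$-selections of $S$ is the set of $L^p$-selections of $t\mapsto\CT_{S(t)}(x(t))$.
\end{theorem}

Earlier formulas required derivability or regularity of the values \cite{MW,GP}, or involved a closure when $p=\infty$ \cite{PZ}. See \cite{Ev2} for consequences concerning integral functionals. Both inclusions in Theorem~\ref{th:Ev} are proved by cutting selections along measurable sets and pasting them together. Continuous selections do not allow this.

In $C(T,\RR^n)$ the convex case is classical: normals are measures whose densities are pointwise normals \cite{Ro,Pe}. Another easy case is that of a constant set $A$ with a neighbourhood retraction $p$ satisfying $|p(w)-w|\le L\,d_A(w)$, that is, an $\mathcal L$-retract in the sense of \cite{BK}. Then $p\circ(y+\tau v)$ is a continuous correction of $y+\tau v$, which gives the inclusion $\supset$ in \eqref{eq:naive}. In general that inclusion, the one needed for multiplier rules, is false.

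\begin{example}\label{ex:discs}
Let $S\equiv A\subset\RR^2$ be the union of the closed unit discs centred at $(0,1)$ and $(0,-1)$. Let $T=[-1,1]$, $x(t)=(0,t)$ and $v\equiv(1,0)$. For $t\ne0$ the point $x(t)$ is interior to $A$, and $\CT_A(0)=\RR\times\{0\}$. So $v$ belongs to the right-hand side of \eqref{eq:naive}. But every $z\in\Sel(A)$ with $\|z-x\|<1$ passes through the origin, whence $\|z-x-\tau v\|\ge\tau$. Thus $v$ is not even a Bouligand tangent to $\Sel(A)$ at $x$.
\end{example}

The obstruction is topological. The half-plane $\{w_1>0\}$ meets $A$ arbitrarily near the origin, but it meets it in two separate pieces. We shall treat $(1,0)$ as a normal for this reason.

Detecting covectors by a change of local topology is an established idea. It underlies the microsupport of Kashiwara and Schapira \cite{KS} and the homological subdifferential of Vichery \cite{Vi}. The notion closest to ours is the \emph{truncated microsupport} of Kashiwara, Monteiro Fernandes and Schapira \cite[Proposition 3.2]{KMS}, which records local cohomology up to a given degree. Our normals are a homotopical analogue of it. In degree one they resemble Hofer's critical points of mountain-pass type \cite{Ho}. On the primal side, Campa and Degiovanni \cite{CD} modified Clarke's cone by requiring a continuous deformation of a whole neighbourhood. The influence of $\dim T$ on the openness of a pointwise operation in $C(T)$ was observed, for multiplication, by Komisarski \cite{Ko}. None of these works computes the left-hand side of \eqref{eq:naive}, and we know of no earlier formula that covers Example~\ref{ex:discs}.

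\section{Main contributions}

Throughout, $k\ge0$ is an integer, $\dim$ is the covering dimension, and a \emph{map} is a continuous function. We write $\BB$ and $\clBB$ for the open and closed unit balls, and $D^j$ for the closed unit ball of $\RR^j$. In particular $D^0$ is a point and $\partial D^0=\emptyset$. A \emph{$j$-cell} is a homeomorphic copy of $D^j$.

\begin{definition}
A set $G\subset\RR^n$ is \emph{locally $(k-1)$-connected at} $w\in\RR^n$ if for every $\eps>0$ there is $\delta>0$ such that, for $0\le j\le k$, every map $\partial D^j\to G\cap(w+\delta\BB)$ extends to a map $D^j\to G\cap(w+\eps\BB)$.
\end{definition}

The point $w$ need not belong to $G$. The condition for $j=0$ says that $w\in\overline G$.

\begin{definition}
Let $A\subset\RR^n$ be closed and $w\in A$. A vector $\xi$ is a \emph{$k$-normal} to $A$ at $w$ if there is a $C^1$ function $\varphi$, defined near $w$, such that $\varphi(w)=0$, $\nabla\varphi(w)=\xi$, and $A\cap\{\varphi>0\}$ is \emph{not} locally $(k-1)$-connected at $w$.

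For $(t,w)\in\Gr S$, the cone $\KN^k_S(t,w)$ consists of all limits of sequences $\xi_i$, where $\xi_i$ is a $k$-normal to $S(t_i)$ at $w_i$ and $(t_i,w_i)\to(t,w)$. If $S\equiv A$, we write $\KN^k_A(w)$.
\end{definition}

The $k$-normals at a point form a cone, which increases with $k$. For $k=0$ the definition says that $\varphi$ has a local maximum on $A$ at $w$. So the $0$-normals are the Fr\'echet normals, $\KN^0_A(w)$ is the limiting normal cone, and its polar is $\CT_A(w)$; see \cite[Theorems 6.11 and 6.28]{RW}.

We use two conditions, one on $S$ and one on $T$.

\medskip
\noindent\Mk\ \ $S$ is lower semicontinuous and has nonempty values and closed graph. Moreover, for every $(t,w)\in\Gr S$ and $\eps>0$ there is $\delta>0$ such that, if $\dist(t',t)<\delta$ and $1\le j\le k$, every map $\partial D^j\to S(t')\cap(w+\delta\BB)$ extends to a map $D^j\to S(t')\cap(w+\eps\BB)$.

\medskip
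\noindent\Ck\ \ Every nonempty open subset of $T$ contains a $k$-cell.
\medskip

Condition \Mk\ consists of the local hypotheses of Michael's finite-dimensional selection theorem, together with closedness of the graph. It is purely topological. For every $k$ it holds if $S$ is a constant, nonempty, closed, locally contractible set, such as a closed semialgebraic set. It also holds if $S(t)$ is the graph or the epigraph of $f(t,\cdot)$, with $f$ continuous on $T$ times a Euclidean space. For $k=1$ and constant $S$ it only asks the closed set to be nonempty and locally connected. Condition \Ck\ holds for compact $k$-manifolds, with or without boundary, and for closures of bounded open subsets of $\RR^k$.

\begin{maintheorem}\label{th:main}
Let $T$ be a compact metric space with $\dim T\le k$, let $S$ satisfy \Mk, and let $x\in\Sel(S)$. Then
$$
\CT_{\Sel(S)}(x)\supset\{v\in C(T,\RR^n):\ip{\xi}{v(t)}\le0\ \text{ for all } t\in T,\ \xi\in\KN^k_S(t,x(t))\}.
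$$
If $T$ also satisfies \Ck, equality holds.
\end{maintheorem}

So the cone can always be computed pointwise under these hypotheses, but the pointwise object depends on the dimension of $T$. If $\dim T=k\ge1$, the inclusion becomes false for some semialgebraic set when $k$-normals are replaced by $(k-1)$-normals. In particular, \eqref{eq:naive} holds for all constant closed semialgebraic sets if and only if $\dim T=0$ (Corollary~\ref{cor:dim}).

The inclusion is derived from a statement that is not infinitesimal. Let $[a,C]$ denote the convex hull of $\{a\}\cup C$.

\begin{maintheorem}[Mean value theorem for continuous selections]\label{th:mvt}
Let $T$ be a compact metric space with $\dim T\le k$, let $S$ satisfy \Mk, and let $y\in\Sel(S)$ and $\eps>0$. Let $C:T\rightrightarrows\RR^n$ be Hausdorff continuous with nonempty compact convex values. Suppose that
$$
\min_{c\in C(t)}\ip{\xi}{c-y(t)}\le0
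$$
whenever $t\in T$ and $\xi$ is a $k$-normal to $S(t)$ at a point of $[y(t),C(t)]+\eps\BB$. Then there is $z\in\Sel(S)$ such that $z(t)\in C(t)+\eps\BB$ for all $t\in T$.
\end{maintheorem}

When $T$ is a point and $k=0$, this is the multidirectional mean value inequality of Clarke and Ledyaev \cite{CL} for an indicator function.

The same method computes the modulus of surjection of a Nemytskii operator. For $F:T\times\RR^n\rightrightarrows\RR^l$ and $x\in C(T,\RR^n)$ put
$$
N_F(x):=\{y\in C(T,\RR^l):y(t)\in F(t,x(t))\ \text{for all } t\in T\}.
$$
For $y\in N_F(x)$, let $\sur N_F(x|y)$ be the supremum of all $r\ge0$ for which there is $\delta>0$ such that
\begin{equation}\label{eq:open}
y'+r\tau\clBB\subset N_F(x'+\tau\clBB)
\end{equation}
for all $\tau\in(0,\delta]$ and all $(x',y')\in\Gr N_F$ within $\delta$ of $(x,y)$. This number is the reciprocal of the modulus of metric regularity \cite{Io}.

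\begin{maintheorem}\label{th:nem}
Let $T$ be a compact metric space with $\dim T\le k$, and let $S(t):=\Gr F(t,\cdot)$ satisfy \Mk. The latter is automatic if $F$ is single-valued and continuous. For $y\in N_F(x)$,
$$
\sur N_F(x|y)\ge\inf\big\{|\xi|:\ t\in T,\ (\xi,\eta)\in\KN^k_S\big(t,(x(t),y(t))\big),\ |\eta|=1\big\}.
$$
If $T$ also satisfies \Ck, equality holds.
\end{maintheorem}

When $T$ is a point and $k=0$, this is Mordukhovich's criterion \cite{Mo}. Known results on continuous local solutions, such as \cite{Do,AIZ}, give sufficient conditions based on convexity or on Clarke's Jacobian. Under \Ck, Theorem~\ref{th:nem} gives a condition for metric regularity of $N_F$ that is both necessary and sufficient.

All our results concern finite-dimensional values and the uniform norm. We make no claim about Sobolev norms.

\section{Preliminaries and notation}

Finite-dimensional spaces carry the Euclidean norm $|\cdot|$, and $\|\cdot\|$ is the uniform norm. We write $d_A$ for the distance to $A$ and $K^0$ for the polar of a cone $K$.

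\begin{definition}
Let $H$ be a closed subset of a Banach space and $x\in H$. Then $v\in\CT_H(x)$ if for every $\eps>0$ there is $\delta>0$ such that $H$ meets $y+\tau(v+\eps\clBB)$ whenever $y\in H$, $\|y-x\|\le\delta$ and $0<\tau\le\delta$. The Clarke normal cone is $\CN_H(x):=\CT_H(x)^0$.
\end{definition}

Under \Mk, the function $(t,w)\mapsto d_{S(t)}(w)$ is upper semicontinuous because $S$ is lower semicontinuous. It is lower semicontinuous because $\Gr S$ is closed. Hence it is uniformly continuous on bounded sets, a fact we use without further comment.

A family of subsets of a metric space is \emph{equi-$LC^{k-1}$} if the following holds for every point $p$ of its union and every $\eps>0$. There is $\delta>0$ such that, for each member $G$ and $1\le j\le k$, every map of $\partial D^j$ into $G$ within $\delta$ of $p$ extends to a map of $D^j$ into $G$ within $\eps$ of $p$. The last part of \Mk\ says that the family $\{\{t\}\times S(t)\}_{t\in T}$ is equi-$LC^{k-1}$.

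\begin{theorem}[Michael {\cite[Theorem 1.2]{Mi2}}]\label{th:Michael}
Let $X$ be a compact metric space and let $X_0\subset X$ be closed, with $\dim(X\setminus X_0)\le k$. Let $\Phi$ be a lower semicontinuous multifunction from $X$ to a complete metric space, whose values are nonempty, closed and form an equi-$LC^{k-1}$ family. Then every continuous selection of $\Phi$ on $X_0$ extends to a continuous selection on a neighbourhood of $X_0$.
\end{theorem}

The next two lemmas are standard in nature. We prove them in the form we need.

\begin{lemma}[Correction]\label{lem:corr}
Assume \Mk. For all $R,\eps>0$ there is $\gamma>0$ with the following property. Let $L$ be a compact metric space with $\dim L\le k$. Let $\theta:L\to T$ and $g:L\to R\clBB$ be maps such that $d_{S(\theta(u))}(g(u))\le\gamma$ for all $u$. Then there is a map $g':L\to\RR^n$ such that $g'(u)\in S(\theta(u))$ for all $u$, $\|g'-g\|<\eps$, and $g'(u)=g(u)$ whenever $g(u)\in S(\theta(u))$.
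\end{lemma}

\begin{proof}
Otherwise there are counterexamples $(L_m,\theta_m,g_m)$ with $\gamma=1/m$, $m\ge1$. Choose embeddings $\iota_m:L_m\to\ell^2\setminus\{0\}$ with pairwise disjoint images and $\|\iota_m\|\to0$. Let $X_m\subset T\times\RR^n\times\ell^2$ be the image of $(\theta_m,g_m,\iota_m)$, and put
$$
X:=\{(t,w,0):w\in S(t),\ |w|\le R\}\cup\bigcup_{m\ge1}X_m .
$$
A sequence $p_i\in X_{m_i}$ with $m_i\to\infty$ has a cluster point in the first of these sets. Hence $X$ is compact. The set $X_0:=\{(t,w,q)\in X:w\in S(t)\}$ is closed. Its complement lies in $\bigcup_{m\ge1} X_m$ and so has dimension at most $k$.

Apply Theorem~\ref{th:Michael} to $\Phi(t,w,q):=\{t\}\times S(t)$ and to its selection $(t,w,q)\mapsto(t,w)$ on $X_0$. We obtain an open set $V\supset X_0$ and a map $f:V\to\RR^n$ with $f(t,w,q)\in S(t)$, which equals $w$ on $X_0$. Shrinking $V$, we may assume that $|f(t,w,q)-w|<\eps$ on $V$. For large $m$ we have $X_m\subset V$. Then $g':=f\circ(\theta_m,g_m,\iota_m)$ has the required properties, a contradiction.
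\end{proof}

\begin{lemma}[Pushing a cell]\label{lem:push}
Let $A\subset\RR^n$ be closed, $W$ open and $P$ compact. Suppose that $G:=A\cap W$ is locally $(k-1)$-connected at each point of $P$. For every $\eta>0$ there is $\gamma>0$ with the following property. If $j\le k$ and
$$
g:D^j\to A\cap\big(W\cup(P+\gamma\BB)\big)
$$
is a map with $g(\partial D^j)\subset W$, then there is a map $g':D^j\to G$ with $g'=g$ on $\partial D^j$ and $\|g'-g\|<\eta$.
\end{lemma}

\begin{proof}
Since $P$ is compact, for each $\eps>0$ a single $\delta(\eps)\in(0,\eps]$ serves in the definition of local $(k-1)$-connectedness at all points of $P$. Put $\eps_k:=\eta/2$, then $\eps_{i-1}:=\delta(\eps_i)/3$ for $i=k,\dots,1$, and $\gamma:=\eps_0/2$.

Triangulate $D^j$ so that the image of every simplex has diameter less than $\gamma$. The simplices mapped into $W$ form a subcomplex $L_0\supset\partial D^j$, on which we put $g':=g$. For every other simplex $\sigma$ choose $w_\sigma\in P$ with $g(\sigma)\subset w_\sigma+\eps_0\BB$. By induction on $i=\dim\sigma$ we define $g'$ on these simplices so that
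$$
g'(\sigma)\subset G\cap(w_\sigma+\eps_i\BB).
$$
For $i=0$ this is possible because $w_\sigma\in\overline G$. Let $i\ge1$ and let $\sigma'$ be a proper face of $\sigma$. If $\sigma'$ is in $L_0$, then $g'(\sigma')\subset w_\sigma+\eps_0\BB$. Otherwise $|w_{\sigma'}-w_\sigma|<2\eps_0$, so $g'(\sigma')\subset w_\sigma+3\eps_{i-1}\BB$. Thus $g'(\partial\sigma)\subset G\cap(w_\sigma+\delta(\eps_i)\BB)$, and $g'$ extends over $\sigma$ as required. Finally, $\|g'-g\|<\eps_k+\eps_0\le\eta$.
\end{proof}

\section{The main result in $C(T,\RR^n)$}

We begin with the pointwise-to-global direction. The first step takes place in a single fibre: a cell can be carried along by a moving convex set, as long as the rear side of that set meets no $k$-normal. Sweeping by neighbourhoods of convex sets is modelled on the noncharacteristic deformation method of \cite{KS}; compare \cite[Lemma 3.3]{KMS}.

\begin{lemma}[Carrying a cell]\label{lem:carry}
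Let $A\subset\RR^n$ be closed, $a\in\RR^n$, $r>0$, and let $C$ be nonempty, compact and convex. Put
$$
C_s:=(1-s)a+sC,\qquad W_s:=C_s+r\BB,\qquad \mu(\xi):=\min_{c\in C}\ip{\xi}{c-a}.
$$
Suppose that $\mu(\xi)<0$ for every nonzero $k$-normal $\xi$ to $A$ at a point of $[a,C]+r\clBB$. Let $D=D^j$ with $j\le k$, and let
$$
h:(D\times\{0\})\cup(\partial D\times[0,1])\to A
$$
be a map with $h(u,s)\in W_s$ for all $(u,s)$ in its domain. Then, for every $\eta>0$, $h$ extends to a map $H:D\times[0,1]\to\RR^n$ satisfying
\begin{equation}\label{eq:carry}
d_A(H(u,s))<\eta,\qquad d_{C_s}(H(u,s))<r+\eta .
\end{equation}
\end{lemma}

\begin{proof}
Let $J$ be the set of those $s'\in[0,1]$ for which there is a map $H$ on $D\times[0,s']$ that agrees with $h$ where both are defined, satisfies \eqref{eq:carry}, and sends $D\times\{s'\}$ into $A\cap W_{s'}$. Clearly $0\in J$. We show that $1\in J$.

Given such $s'$ and $H$, and $s''\in(s',1]$, we \emph{continue} $H$ to $D\times[s',s'']$ as follows. Retract this cylinder onto $(D\times\{s'\})\cup(\partial D\times[s',s''])$, then apply $H$ on the first piece and $h$ on the second. The new values lie in the compact set
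$$
H(D\times\{s'\})\cup h(\partial D\times[s',s''])\subset A .
$$
If $s''$ is close to $s'$, this set is contained in $W_s$ for all $s\in[s',s'']$, and so $s''\in J$. Hence $\bar s:=\sup J$ is positive, and it suffices to prove that $\bar s\in J$.

For $w\notin C_{\bar s}$ let $\pi(w)$ be its nearest point in $C_{\bar s}$, and put $\xi(w):=(\pi(w)-w)/|\pi(w)-w|$. The function $\varphi:=r-d_{C_{\bar s}}$ is $C^1$ outside $C_{\bar s}$, with gradient $\xi(w)$, and $\{\varphi>0\}=W_{\bar s}$. Consider the compact set
$$
P:=\{w\in A: d_{C_{\bar s}}(w)=r,\ \mu(\xi(w))\ge0\}.
$$
For $w\in P$ the hypothesis shows that $\xi(w)$ is not a $k$-normal to $A$ at $w$. Therefore $A\cap W_{\bar s}$ is locally $(k-1)$-connected at each point of $P$. Let $\gamma$ be given by Lemma~\ref{lem:push} for $W_{\bar s}$, $P$ and $\eta/2$.

We claim that, for all $s<\bar s$ close enough to $\bar s$,
\begin{equation}\label{eq:rear}
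A\cap W_s\subset W_{\bar s}\cup(P+\gamma\BB).
\end{equation}
Indeed, if $s<\bar s$ and $w\in W_s\setminus W_{\bar s}$, then
$$
r>d_{C_s}(w)\ge\min_{c\in C_s}\ip{\xi(w)}{c-w}=d_{C_{\bar s}}(w)-(\bar s-s)\mu(\xi(w)).
$$
Since $d_{C_{\bar s}}(w)\ge r$, this gives $\mu(\xi(w))>0$. Consequently, if $s_i\nearrow\bar s$ and $w_i\in(A\cap W_{s_i})\setminus W_{\bar s}$, every cluster point of the bounded sequence $(w_i)$ lies in $P$. This proves \eqref{eq:rear}.

Suppose that $\bar s\notin J$. Choose $s'\in J$ so close to $\bar s$ that:
\begin{enumerate}[(i)]
\item \eqref{eq:rear} holds for $s=s'$;
\item $h(\partial D\times[s',\bar s])\subset W_{\bar s}$;
\item the sets $C_s$, $s\in[s',\bar s]$, are at Hausdorff distance less than $\eta/2$ from each other.
\end{enumerate}
Continue the corresponding $H$ up to $\bar s$. For $s\in[s',\bar s]$ its values lie in $A\cap(W_{s'}\cup W_{\bar s})$, so $d_{C_s}(H(u,s))<r+\eta/2$. Lemma~\ref{lem:push} applies to $g:=H(\cdot,\bar s)$. It gives $g':D\to A\cap W_{\bar s}$ with $g'=g$ on $\partial D$ and $\|g'-g\|<\eta/2$. On $D\times[s',\bar s]$ replace $H(u,s)$ by
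$$
H(u,s)+\frac{s-s'}{\bar s-s'}\,\big(g'(u)-g(u)\big).
$$
The resulting map shows that $\bar s\in J$, a contradiction.
\end{proof}

We now assemble the fibres over the nerve of a fine cover of $T$. The radius $r$ increases with the dimension of the simplex, which absorbs the errors made in passing from one fibre to another.

\begin{proof}[Proof of Theorem~\ref{th:mvt}]
Put $\rho:=\eps/(k+3)$ and $r_j:=(j+1)\rho$ for $-1\le j\le k$. Define
$$
C'(t):=C(t)+\rho\clBB,\qquad C_s(t):=(1-s)y(t)+sC'(t).
$$
For $0\le j\le k$ we have $[y(t),C'(t)]+r_j\clBB\subset[y(t),C(t)]+\eps\BB$. A nonzero $k$-normal $\xi$ to $S(t)$ at a point of this set satisfies
$$
\min_{c\in C'(t)}\ip{\xi}{c-y(t)}\le-\rho|\xi|<0.
$$
So Lemma~\ref{lem:carry} applies with $(A,a,C,r)=(S(t),y(t),C'(t),r_j)$.

For each $m$ choose a finite cover of $T$ by nonempty open sets of diameter less than $1/m$, no $k+2$ of which have a common point. Its nerve $\mathcal K$ is a finite simplicial complex of dimension at most $k$. Let $\kappa:T\to\mathcal K$ be the map given by a subordinate partition of unity. For each simplex $\sigma$ choose a point $t_\sigma$ common to the open sets that are its vertices. If $\sigma'$ is a face of $\sigma$, then $\dist(t_{\sigma'},t_\sigma)<1/m$. Also, each $t\in T$ satisfies $\dist(t,t_\sigma)<1/m$ for the smallest simplex $\sigma$ containing $\kappa(t)$.

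Below, $o(1)$ denotes a quantity that tends to $0$ as $m\to\infty$, uniformly in all other variables. For large $m$ we construct a map $H:\mathcal K\times[0,1]\to\RR^n$ such that, for every $j$-simplex $\sigma$ and all $(u,s)\in\sigma\times[0,1]$,
\begin{equation}\label{eq:ind}
d_{S(t_\sigma)}(H(u,s))=o(1),\qquad d_{C_s(t_\sigma)}(H(u,s))\le r_j+o(1).
\end{equation}
The second estimate keeps all values in a fixed ball.

Let $H(\cdot,0)$ be affine on each simplex, with value $y(t_p)$ at each vertex $p$. On $\sigma$ it differs from $y(t_\sigma)$ by $o(1)$. Suppose that $H$ has been constructed over the simplices of dimension less than $j$, and let $\sigma$ be a $j$-simplex. Then $H$ is already defined on
$$
E:=(\sigma\times\{0\})\cup(\partial\sigma\times[0,1]).
$$
By uniform continuity in $t$, it satisfies \eqref{eq:ind} on $E$ with $r_{j-1}$ in place of $r_j$. Since $\dim E\le k$, Lemma~\ref{lem:corr} with $\theta\equiv t_\sigma$ gives a map $h:E\to S(t_\sigma)$ with $h-H=o(1)$ on $E$. As $r_{j-1}<r_j$, for large $m$ we have $h(u,s)\in C_s(t_\sigma)+r_j\BB$ on $E$.

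Lemma~\ref{lem:carry}, with $r=r_j$ and $\eta=1/m$, extends $h$ to a map $\widetilde H$ on $\sigma\times[0,1]$ satisfying \eqref{eq:ind}. Let $p_E$ be a retraction of $\sigma\times[0,1]$ onto $E$. The map $\widetilde H+(H-h)\circ p_E$ extends $H|_E$ and still satisfies \eqref{eq:ind}. Doing this for every $j$-simplex completes the induction step. There are at most $k+1$ steps, so the errors remain $o(1)$.

Finally, put $z_m(t):=H(\kappa(t),1)$. By \eqref{eq:ind},
$$
d_{S(t)}(z_m(t))=o(1),\qquad d_{C(t)}(z_m(t))\le(k+2)\rho+o(1).
$$
Lemma~\ref{lem:corr}, with $L=T$ and $\theta$ the identity, changes $z_m$ by $o(1)$ into an element of $\Sel(S)$. Since $(k+2)\rho<\eps$, this element has the required property when $m$ is large.
\end{proof}

We turn to the global-to-pointwise direction. Here a small cell of $S(t_1)$ is inserted into a selection near $x$, and that selection is then moved in many short steps.

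\begin{proposition}\label{prop:converse}
Assume $\dim T\le k$, \Mk\ and \Ck. Let $x\in\Sel(S)$, let $U$ be an open neighbourhood of $t_0\in T$, let $Q\subset\RR^n$ be nonempty, compact and convex, and let $\delta,M>0$. Suppose that for every $\tau\in(0,\delta]$ and every $y\in\Sel(S)$ with $\|y-x\|\le\delta$ there is $z\in\Sel(S)$ such that
$$
\|z-y\|\le M\tau\qquad\text{and}\qquad z(t)-y(t)\in\tau Q\quad\text{for all } t\in U .
$$
Then $\min_{q\in Q}\ip{\xi}{q}\le0$ for every $\xi\in\KN^k_S(t_0,x(t_0))$.
\end{proposition}

\begin{proof}
We may assume that $Q\subset M\clBB$. Put $V:=x(t_0)+\frac\delta8\BB$. By \Mk\ and the continuity of $x$, there is an open neighbourhood $O\subset U\times V$ of $(t_0,x(t_0))$ with the following property. If $(t_1,w)\in O\cap\Gr S$, then $x(t_1)\in V$ and, when $k\ge1$, the points $x(t_1)$ and $w$ are joined by a path in $S(t_1)\cap V$.

Fix $(t_1,w)\in O\cap\Gr S$ and a function $\varphi$, of class $C^1$ near $w$, such that $\varphi(w)=0$ and $\min_{q\in Q}\ip{\nabla\varphi(w)}{q}>0$. It suffices to show that
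$$
G:=S(t_1)\cap\{\varphi>0\}
$$
is locally $(k-1)$-connected at $w$. Indeed, every $k$-normal at a point of $O\cap\Gr S$ then satisfies the asserted inequality, and that inequality passes to limits.

There is $c>0$ such that, for all sufficiently small $\eps\in(0,\delta)$, we have $\{t_1\}\times(w+\eps\BB)\subset O$ and
$$
\ip{\nabla\varphi(p)}{q}\ge c\qquad\text{for } p\in w+\eps\BB,\ q\in Q .
$$
Fix such an $\eps$ and put $\bar s:=\eps/(4M)$. Choose $\rho\in(0,\eps/4)$ so that $|\varphi|<c\bar s/2$ on $w+\rho\BB$. By \Mk\ there is $\rho'>0$ such that, for $j\le k$, every map $f:\partial D^j\to G\cap(w+\rho'\BB)$ extends to a map
$$
g:D^j\to S(t_1)\cap(w+\rho\BB).
$$
For $j=0$ we take $g=w$. Fix such $f$ and $g$. We shall extend $f$ inside $G\cap(w+\eps\BB)$.

\smallskip
\emph{Step 1: inserting $g$ into a selection.} Let $U_m$ be the set of points of $U$ at distance less than $1/m$ from $t_1$. By \Ck\ there is an embedding $e_m:D^j\to U_m$. By Tietze's theorem there are maps $\pi_m:T\to D^j$ and $\chi_m:T\to[0,1]$ such that $\pi_m\circ e_m$ is the identity, $\chi_m=1$ on $e_m(D^j)$, and $\chi_m=0$ outside $U_m$.

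Suppose that $k\ge1$. Contract $D^j$ to its centre, and then follow a path from $g(0)$ to $x(t_1)$. This gives a map $\Gamma:D^j\times[0,1]\to S(t_1)\cap V$ with $\Gamma(\cdot,1)=g$ and $\Gamma(\cdot,0)\equiv x(t_1)$. If $k=0$, then $T$ is zero-dimensional and we take $\chi_m$ with values in $\{0,1\}$, so that only these two values of $\Gamma$ are needed. In either case put
$$
\widetilde y_m(t):=x(t)-x(t_1)+\Gamma(\pi_m(t),\chi_m(t)).
$$
Then $\|\widetilde y_m-x\|\le\delta/4$, and $\widetilde y_m=x$ outside $U_m$. On $U_m$ the values of $\widetilde y_m$ are within $o(1)$ of $S(t_1)\cap V$. Hence $\max_t d_{S(t)}(\widetilde y_m(t))\to0$. Also $\widetilde y_m\circ e_m\to g$ uniformly. For large $m$, Lemma~\ref{lem:corr} therefore yields $y_m\in\Sel(S)$ with
$$
\|y_m-x\|\le\delta/2,\qquad \|y_m\circ e_m-g\|\to0 .
$$

\smallskip
\emph{Step 2: moving the selection.} Let $\tau:=\bar s/m$, with $m$ so large that $\tau\le\delta$. Starting from $y_m^0:=y_m$, apply the hypothesis $m$ times to get $y_m^1,\dots,y_m^m\in\Sel(S)$. This is allowed because all these selections stay within $\delta/2+M\bar s<\delta$ of $x$. Define $H_m:D^j\times[0,\bar s]\to\RR^n$ by
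$$
H_m(u,i\tau):=g(u)+y_m^i(e_m(u))-y_m^0(e_m(u)),\qquad 0\le i\le m,
$$
and by affine interpolation in the second variable. Since $Q$ is convex,
$$
H_m(u,s)\in g(u)+sQ\subset w+\tfrac\eps2\BB .
$$
Consequently $\varphi(H_m(u,s))\ge\varphi(g(u))+cs$. Moreover, $H_m(u,s)$ is within $o(1)$ of $S(e_m(u))$, and hence within $o(1)$ of $S(t_1)$, uniformly in $(u,s)$.

The set
$$
E:=(\partial D^j\times[0,\bar s])\cup(D^j\times\{\bar s\})
$$
is a $j$-cell with boundary $\partial D^j\times\{0\}$, on which $H_m=f$. On the first piece of $E$ we have $\varphi\circ H_m\ge\min\varphi\circ f>0$. On the second we have $\varphi\circ H_m\ge c\bar s/2$. These bounds do not depend on $m$. Lemma~\ref{lem:corr}, with $\theta\equiv t_1$, changes $H_m|_E$ by $o(1)$ into a map $E\to S(t_1)$ that still equals $f$ on the boundary. For large $m$ its values lie in $G\cap(w+\eps\BB)$. This is the desired extension of $f$.
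\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Let $v$ belong to the right-hand side and let $\eps>0$. There is $\delta>0$ such that
$$
\ip{\xi}{v(t)}\le\eps|\xi|
$$
for all $t\in T$ and all $k$-normals $\xi$ to $S(t)$ at points of $x(t)+3\delta\BB$. Otherwise a sequence of unit $k$-normals would converge to some $\xi\in\KN^k_S(t,x(t))$ with $\ip{\xi}{v(t)}\ge\eps$.

Let $y\in\Sel(S)$ with $\|y-x\|\le\delta$, and let $0<\tau\le\delta/(\|v\|+2\eps)$. Put $C(t):=y(t)+\tau(v(t)+\eps\clBB)$. Then $[y(t),C(t)]+\eps\tau\BB\subset x(t)+3\delta\BB$. The $k$-normals to $S(t)$ at points of this set satisfy
$$
\min_{c\in C(t)}\ip{\xi}{c-y(t)}=\tau\big(\ip{\xi}{v(t)}-\eps|\xi|\big)\le0 .
$$
Theorem~\ref{th:mvt}, with $\eps\tau$ in place of $\eps$, gives $z\in\Sel(S)$ such that $\|z-y-\tau v\|\le2\eps\tau$. Thus $v\in\CT_{\Sel(S)}(x)$.

Conversely, assume \Ck, and let $v\in\CT_{\Sel(S)}(x)$, $t_0\in T$ and $\eps>0$. By the definition of the Clarke cone, Proposition~\ref{prop:converse} applies with
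$$
U:=\{t:|v(t)-v(t_0)|<\eps\},\qquad Q:=v(t_0)+2\eps\clBB,\qquad M:=\|v\|+\eps .
$$
Hence $\ip{\xi}{v(t_0)}\le2\eps|\xi|$ for all $\xi\in\KN^k_S(t_0,x(t_0))$. Now let $\eps\to0$.
\end{proof}

\begin{remark}
Local connectedness cannot be omitted from the equality. Let $T=[0,1]$, and let $A\subset\RR^2$ be the product of the Cantor set with $\RR$. The constant $(0,1)$ is Clarke tangent to $\Sel(A)$ at every point. Yet $(0,1)$ is a $1$-normal to $A$ at every point of $A$.
\end{remark}

\section{Applications}

We first determine when the formula \eqref{eq:naive} survives.

\begin{corollary}
Assume $\dim T\le k$ and \Ck, and let $S\equiv A$ satisfy \Mk. Then \eqref{eq:naive} holds at every $x\in\Sel(A)$ if and only if $\KN^k_A(w)\subset\CN_A(w)$ for every $w\in A$.
\end{corollary}

\begin{proof}
Since $\KN^0_A(w)\subset\KN^k_A(w)$, the stated inclusion is equivalent to $\KN^k_A(w)^0=\CT_A(w)$. Apply Theorem~\ref{th:main}, using constant $x$ and $v$ for the necessity.
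\end{proof}

A single family of semialgebraic sets shows that every degree is needed. For $k\ge1$ let
$$
A_k:=\{(a,b)\in\RR\times\RR^k:|b|\ge a_+^2\},\qquad e:=(1,0),
$$
where $a_+:=\max\{a,0\}$.

\begin{proposition}\label{prop:cusp}
Let $T$ be any nonempty compact metric space. The constant $e$ belongs to $\CT_{\Sel(A_k)}(0)$ if and only if $\dim T<k$.
\end{proposition}

\begin{proof}
By \cite[Theorems VI.1 and VI.2]{HW}, $\dim T<k$ if and only if the nowhere vanishing maps are dense in $C(T,\RR^k)$.

Suppose that $\dim T<k$. Let $y=(a,b)\in\Sel(A_k)$ with $\|y\|\le\delta$, and let $0<\tau\le\delta$. Choose a nowhere vanishing map $b'$ with $\|b'-b\|\le\delta\tau$, and put
$$
z:=\Big(a+\tau,\ \max\{|b'|,(a+\tau)_+^2\}\frac{b'}{|b'|}\Big)\in\Sel(A_k).
$$
We have $(a+\tau)_+^2\le a_+^2+3\delta\tau\le|b'|+4\delta\tau$. Hence $\|z-y-\tau e\|\le5\delta\tau$, and $e$ is Clarke tangent.

Suppose that $\dim T\ge k$. There are $b\in C(T,\RR^k)$ and $\beta>0$ such that every map within $\beta$ of $b$ has a zero. For $\delta>0$ put $y:=(0,\delta b)\in\Sel(A_k)$. Let $0<\tau\le2\delta\beta$, and let $z$ be a map with $\|z-y-\tau e\|\le\tau/2$. The first component of $z$ is everywhere positive, while the second has a zero. So $z\notin\Sel(A_k)$. As $\delta$ is arbitrary, $e$ is not Clarke tangent.
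\end{proof}

\begin{corollary}\label{cor:dim}
For every $k\ge1$ we have $e\in\KN^{k-1}_{A_k}(0)^0\setminus\KN^k_{A_k}(0)^0$. For any compact metric space $T$ of dimension $k\ge1$, the inclusion in Theorem~\ref{th:main} fails for $S\equiv A_k$ if $\KN^k$ is replaced by $\KN^{k-1}$. Formula \eqref{eq:naive} holds for all constant closed semialgebraic sets, in all dimensions $n$, if and only if $\dim T=0$.
\end{corollary}

\begin{proof}
For the first assertion, combine Proposition~\ref{prop:cusp} with Theorem~\ref{th:main} on $D^{k-1}$ and on $D^k$. The second follows from the first and Proposition~\ref{prop:cusp}. If $\dim T=0$, then \eqref{eq:naive} for a constant set is Theorem~\ref{th:main} with $k=0$. If $\dim T\ge1$, it fails for $A_1$ at $x=0$, because $e\in\KN^0_{A_1}(0)^0=\CT_{A_1}(0)$.
\end{proof}

We now pass to Nemytskii operators. If $S(t)=\Gr F(t,\cdot)$, then $\Gr N_F=\Sel(S)$. Under its hypotheses, Theorem~\ref{th:main} therefore gives the Clarke tangent cone to $\Gr N_F$. The modulus of surjection requires the full strength of Theorem~\ref{th:mvt}.

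\begin{proof}[Proof of Theorem~\ref{th:nem}]
Suppose first that $F$ is single-valued and continuous. A small sphere in $\Gr F(t',\cdot)$ can be projected to $\RR^n$, filled there by a cone, and lifted back. This gives \Mk.

In the general case, let $r_0$ denote the infimum in the statement, and let $0<r<r'<r_0$. By compactness, as in the proof of Theorem~\ref{th:main}, there is $\delta_0>0$ such that
\begin{equation}\label{eq:cod}
|\xi|\ge r'|\eta|
\end{equation}
for all $t$ and all $k$-normals $(\xi,\eta)$ to $S(t)$ at points within $\delta_0$ of $(x(t),y(t))$.

Let $(x_0,y_0)\in\Gr N_F$ be within $\delta$ of $(x,y)$, let $0<\tau\le\delta$, and let $b\in C(T,\RR^l)$ satisfy $\|b-y_0\|\le r\tau$. Put $\tau_0:=r\tau/r'<\tau$, and choose $\tau_1,\tau_2,\dots>0$ with
$$
\tau_0+(1+r')\sum_{i\ge1}\tau_i\le\tau .
$$
Suppose that $(x_i,y_i)\in\Gr N_F$ has been found with $\|b-y_i\|\le r'\tau_i$. Apply Theorem~\ref{th:mvt} to this selection, with
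$$
C(t):=(x_i(t)+\tau_i\clBB)\times\{b(t)\},\qquad \eps:=r'\tau_{i+1}.
$$
Its hypothesis reads $-\tau_i|\xi|+\ip{\eta}{b(t)-y_i(t)}\le0$, which follows from \eqref{eq:cod}. We obtain $(x_{i+1},y_{i+1})\in\Gr N_F$ with
$$
\|x_{i+1}-x_i\|\le\tau_i+r'\tau_{i+1},\qquad\|b-y_{i+1}\|\le r'\tau_{i+1}.
$$
All the sets used in this induction lie within a multiple of $\delta$ of $(x(t),y(t))$, and the multiple depends only on $r'$. So \eqref{eq:cod} is available at every step if $\delta$ is small. The sequence $(x_i,y_i)$ converges to a point $(x_\infty,b)\in\Gr N_F$ with $\|x_\infty-x_0\|\le\tau$. This proves \eqref{eq:open}, and hence $\sur N_F(x|y)\ge r_0$.

Now assume \Ck, and suppose that \eqref{eq:open} holds for some $r,\delta>0$. Let $(\xi,\eta)\in\KN^k_S(t_0,(x(t_0),y(t_0)))$ with $|\eta|=1$. Proposition~\ref{prop:converse} applies with $U:=T$, $Q:=\clBB\times\{r\eta\}$ and $M:=1+r$. It gives $-|\xi|+r\le0$. Thus $r\le r_0$.
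\end{proof}

For instance, $f(a,b)=|a|-|b|$ is metrically regular at the origin of $\RR^2$. The set $\{f>0\}$ has two components there, so $(0,0,1)$ is a $1$-normal to $\Gr f$ at the origin. By Theorem~\ref{th:nem}, the Nemytskii operator of $f$ on $C([0,1],\RR^2)$ is not metrically regular at $0$.

\section{Multiplier rule under continuous pointwise constraints}

We identify the dual of $C(T,\RR^n)$ with the space of $\RR^n$-valued Radon measures on $T$. Fix $x\in\Sel(S)$. Let $\mathbf M:T\rightrightarrows\RR^n$ be the smallest multifunction with closed graph whose values are convex cones and which satisfies $\mathbf M(t)\supset\KN^k_S(t,x(t))$ for all $t$. It exists, being the intersection of all such multifunctions. The polarity argument below is the usual one for convex constraints; compare \cite{Ro}.

\begin{corollary}\label{cor:normal}
Assume $\dim T\le k$ and \Mk. Then
$$
\CN_{\Sel(S)}(x)\subset\Big\{\nu:\ \frac{d\nu}{d|\nu|}(t)\in\mathbf M(t)\ \text{ for $|\nu|$-a.e. } t\Big\},
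$$
with equality if $T$ satisfies \Ck.
\end{corollary}

\begin{proof}
Let $\Lambda$ be the right-hand side in Theorem~\ref{th:main}. It suffices to show that $\Lambda^0$ is the displayed set of measures.

If $v\in\Lambda$, the multifunction $t\mapsto\{\xi:\ip{\xi}{v(t)}\le0\}$ is among those whose intersection is $\mathbf M$. Hence $\Lambda$ is exactly the set of continuous selections of $t\mapsto\mathbf M(t)^0$. In particular the displayed measures belong to $\Lambda^0$.

The multifunction $t\mapsto\mathbf M(t)^0$ is lower semicontinuous. To see this, let $q\in\mathbf M(t)^0$ and $t_i\to t$, and let $p_i$ be the projection of $q$ onto $\mathbf M(t_i)$. Then $q-p_i\in\mathbf M(t_i)^0$ and $|p_i|^2=\ip{p_i}{q}$. Every cluster point $p$ of the bounded sequence $(p_i)$ lies in $\mathbf M(t)$, so $|p|^2=\ip{p}{q}\le0$. Thus $q-p_i\to q$.

By Michael's convex selection theorem \cite{Mi1}, every element of $\mathbf M(t)^0$ is the value at $t$ of some $v\in\Lambda$. If $(v_i)$ is a dense sequence in $\Lambda$, the vectors $v_i(t)$ are therefore dense in $\mathbf M(t)^0$ for every $t$.

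Let $\nu\in\Lambda^0$. For every continuous $\chi\ge0$ we have $\chi v_i\in\Lambda$. It follows that $\ip{\frac{d\nu}{d|\nu|}(t)}{v_i(t)}\le0$ for all $i$ and $|\nu|$-a.e.\ $t$. Hence the density lies in $\mathbf M(t)^{00}=\mathbf M(t)$ almost everywhere.
\end{proof}

\begin{corollary}[Multiplier rule]\label{cor:rule}
Assume $\dim T\le k$ and \Mk. Let $I:C(T,\RR^n)\to\RR$ be locally Lipschitz, with Clarke subdifferential $\widehat\partial I$. If $x$ is a local minimizer of $I$ on $\Sel(S)$, there is a measure $\nu$ such that
$$
-\nu\in\widehat\partial I(x),\qquad \frac{d\nu}{d|\nu|}(t)\in\mathbf M(t)\quad\text{for $|\nu|$-a.e. } t .
$$
\end{corollary}

\begin{proof}
We have $0\in\widehat\partial I(x)+\CN_{\Sel(S)}(x)$ by \cite[Corollary to Proposition 2.4.3]{Cl}. Apply Corollary~\ref{cor:normal}.
\end{proof}

The Clarke normal cones to the values of $S$ cannot be used in place of $\mathbf M$. Return to Example~\ref{ex:discs}. The vectors $(\pm1,0)$ are $1$-normals to $A$ at the origin, and $(0,\pm1)$ are limiting normals there. Theorem~\ref{th:main} therefore gives
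$$
\CT_{\Sel(A)}(x)=\{v\in C([-1,1],\RR^2):v(0)=0\}.
$$
Put $I(y):=\max_t(-y_1(t))$. Every curve in $A$ near $x$ passes through the origin, so $x$ is a local minimizer of $I$ on $\Sel(A)$. The elements of $-\widehat\partial I(x)$ are the measures $(1,0)\lambda$, where $\lambda$ is a probability measure. All the cones $\CN_A(x(t))$ lie in $\{0\}\times\RR$, so none of these measures has its density in them. The multiplier provided by Corollary~\ref{cor:rule} is the Dirac mass at $t=0$ multiplied by the $1$-normal $(1,0)$.

\end{document}
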